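# A Short Convergence Proof for Multidirectional Search on Noisy Problems

Claude

*Autonomous unpublished manuscript*

Bortz and Kelley studied multidirectional search applied to a smooth function perturbed by noise. Their theorem says that if the simplices are nonsingular, their size tends to zero, and the noise tends to zero faster than the size, then every limit point of the vertices is a critical point of the smooth function. We prove this with one application of the mean value theorem and a one-line induction. The proof uses no simplex gradients, condition numbers, or sums of step lengths. The smooth function need only be continuously differentiable, and level sets need not be bounded.

## 1. Introduction

Objective functions computed by simulation or measurement carry errors, and these errors can create local minima unrelated to the underlying problem. A common model is

$$f(x) = f_s(x) + \phi(x), \qquad x \in R^N, \tag{1}$$

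where only $f$ can be evaluated and a critical point of $f_s$ is wanted. Throughout this paper $f_s$ is continuously differentiable and the noise $\phi$ is an arbitrary real-valued function.

Multidirectional search, [6], [13], compares values of $f$ on a simplex of fixed shape and varying size. Bortz and Kelley, [4, Theorem 4], extended its convergence theory to (1), assuming that both the simplex size and the ratio of noise to simplex size tend to zero. A related method for random noise is analyzed in [2]. In this paper we give a short, self-contained proof of the Bortz-Kelley theorem. We do not treat their result on implicit filtering, which already has a brief proof, or the Nelder-Mead results that they quote from [9].

The analysis in [4] starts from an error estimate for the simplex gradient, [9], and applies it to a simplex and its reflection. Conditioning bounds and a quadratic inequality then give a bound on $\nabla f_s$, [4, Lemma 3]. That bound applies when the simplex contracts. The passage from those iterations to *every* limit point is not written out in [4]. It does require an argument, since general pattern searches can have noncritical limit points even without noise, [3].

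For noise-free problems the standard complete argument, [14], [11], [5], has three stages.

1. Show that the gradient tends to zero along a subsequence, usually by bounding it at the unsuccessful iterations.
2. Show that where the gradient is not small, a short step reduces $f$ in proportion to its length.
3. Pair each iterate having a large gradient with a later one having a small gradient, and sum the steps between them to reach a contradiction.

An abstract form of the third stage is [10, Lemma 3.1]. The argument of [12, Theorem 3.1] (see also [7]) replaces the last two stages by a geometric series. It relies on the step being enlarged after every success, which is not a rule of multidirectional search.

Our proof keeps only the second stage, and needs it only near one point, where the gradient can be treated as a fixed vector. The first stage is dropped. The third is replaced by the observation that the function value plus a multiple of the distance to that point cannot increase.

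The underlying ideas are classical. Lemma 1 is a local, noisy form of Torczon's descent estimate, [14]. Trading function value against distance is the device behind Ekeland's principle, [8], and the trapping of iterates near a limit point is familiar from the analysis of descent methods, [1]. Our contribution is to reduce the whole theorem to the two inequalities (6) and (7) below.

We use the notation of [4], with the Euclidean norm.

**Definition 1** *Let $S$ be a simplex with vertices $x_1,\dots,x_{N+1}$. Set*

$$v_j = x_{j+1}-x_1, \qquad V(S) = (v_1,\dots,v_N), \qquad \sigma_+(S) = \max_j \|v_j\|.$$

*$S$ is* **nonsingular** *if $V(S)$ is, and* **ordered** *if $f(x_1)\le\dots\le f(x_{N+1})$. The* **stencil** *$P(S)$ consists of $x_1$ and the $2N$ points $x_1\pm v_j$.*

Nonsingularity means that the vertices are affinely independent, so it does not depend on their order. We measure the noise on a set $T$ by

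$$\|\phi\|_T = \sup_{x\in T}|\phi(x)|.$$

An essential supremum is written in [4], but it must be read as a bound at every point. Otherwise $f_s(x)=x^2$, with $\phi(1)=-2$ and $\phi=0$ elsewhere, would be a counterexample: the search started from the interval $[1,2]$ contracts to the noncritical point $1$.

In § 2.1 we describe the algorithm and prove the theorem. In § 2.2, which is not needed for that proof, we derive a quantitative bound at contraction steps.

## 2. Convergence Results

### 2.1. Multidirectional Search

Each iteration reflects the simplex through its best vertex. If this finds a better point, the method accepts the reflected simplex, or an expanded one if that is better still. Otherwise it contracts the simplex toward the best vertex. The parameters satisfy $0<\delta_c<1<\delta_e$. Since the theorem concerns an infinite sequence, we omit the termination tests.

**Algorithm 1** `mds`$(S^0,f)$

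*Order $S^0$. For $k=0,1,\dots$, with $x_1$ and $v_j$ taken from $S^k$:*

1. **Reflect:** *Compute $f_r=\min_j f(x_1-v_j)$.*
2. **Expand:** *If $f_r<f(x_1)$, set $t=-\delta_e$ when $\min_j f(x_1-\delta_e v_j)<f_r$, and $t=-1$ otherwise.*
3. **Contract:** *If $f_r\ge f(x_1)$, set $t=\delta_c$.*
4. **Sort:** *Let $S^{k+1}$ be the ordered simplex with vertices $x_1,\ x_1+tv_1,\dots,\ x_1+tv_N$.*

This is the method described in the text of [4, § 2.2]. Two inequalities are printed in reverse in the pseudocode there.

Write $x_1^k$ for the best vertex of $S^k$, and let $\sigma_k=\sigma_+(S^k)$ and $P^k=P(S^k)$. Since $x_1^k$ remains a vertex and $|t|\le\delta_e$,

$$f(x_1^{k+1})\le f(x_1^k) \quad\text{and}\quad \|x_1^{k+1}-x_1^k\|\le\delta_e\sigma_k. \tag{2}$$

Each step multiplies the diameter by $|t|$, so only a contraction can reduce it. Our assumption on the size and the noise is

$$\lim_{k\to\infty}\left(\sigma_k+\frac{\|\phi\|_{P^k}}{\sigma_k}\right)=0. \tag{3}$$

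Near a noncritical point, reflection eventually succeeds.

**Lemma 1** *Let $f$ satisfy* (1) *with $f_s$ continuously differentiable, let $S^0$ be nonsingular, and let* (3) *hold. Suppose that $g=\nabla f_s(x^*)\ne0$. Then there are $c,\rho>0$ and $k_0$ such that, whenever $k\ge k_0$ and $\|x_1^k-x^*\|<\rho$, iteration $k$ is not a contraction and*

$$f(x_1^{k+1})\le f(x_1^k)-c\,\sigma_k. \tag{4}$$

*Proof.* Each $S^k$ is a translate of a nonzero multiple of $S^0$. The matrix $V(S^k)/\sigma_k$ is determined by the sign of that multiple and the order of the vertices. It therefore takes finitely many values, all nonsingular, and each has a column not orthogonal to $g$. Hence there is $c>0$ such that, for every $k$, one of the vectors $\pm v_j$ of $S^k$, call it $d$, satisfies

$$g^Td\le-3c\,\sigma_k. \tag{5}$$

Choose $\rho$ so that $\|\nabla f_s-g\|\le c$ within distance $2\rho$ of $x^*$. Choose $k_0$ so that $\sigma_k\le\rho$ and $2\|\phi\|_{P^k}\le c\,\sigma_k$ for $k\ge k_0$. If $k\ge k_0$ and $\|x_1^k-x^*\|<\rho$, the mean value theorem for $f_s$ gives

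$$f(x_1^k+d)-f(x_1^k)\le g^Td+c\|d\|+2\|\phi\|_{P^k}\le-c\,\sigma_k. \tag{6}$$

No vertex of $S^k$ is better than $x_1^k$, so $x_1^k+d$ must be one of the reflected points. Thus the iteration does not contract, and $f(x_1^{k+1})\le f_r\le f(x_1^k+d)$. □

The decrease (4) pays for any movement away from $x^*$. A noncritical limit point would therefore trap the iteration in a region where the simplex cannot shrink.

**Theorem 1** *Let $f$ satisfy* (1) *with $f_s$ continuously differentiable. Let $\{S^k\}$ be generated by* `mds` *from a nonsingular simplex, and let* (3) *hold. Then $\nabla f_s(x^*)=0$ at every limit point $x^*$ of the vertices.*

*Proof.* Since $\sigma_k\to0$, a subsequence of $\{x_1^k\}$ converges to $x^*$. By (3), $\phi(x_1^k)\to0$, so $f(x_1^k)\to f_s(x^*)$ along this subsequence. By (2), $f(x_1^k)\ge f_s(x^*)$ for all $k$.

Suppose that $\nabla f_s(x^*)\ne0$. Take $c,\rho,k_0$ from Lemma 1 and set

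$$E_k=\|x_1^k-x^*\|+\frac{\delta_e}{c}\left(f(x_1^k)-f_s(x^*)\right).$$

Along the subsequence $E_k\to0$, so $E_m<\rho$ for some $m\ge k_0$. If $k\ge m$ and $E_k<\rho$, then $\|x_1^k-x^*\|\le E_k<\rho$. Lemma 1 applies, and (2) and (4) give

$$E_{k+1}\le E_k+\delta_e\sigma_k-\frac{\delta_e}{c}\,c\,\sigma_k=E_k<\rho. \tag{7}$$

By induction Lemma 1 applies to every $k\ge m$, so none of these iterations is a contraction. Hence

$$2\sigma_k\ge\operatorname{diam}(S^k)\ge\operatorname{diam}(S^m)>0$$

for all $k\ge m$, contrary to (3). □

Theorem 1 contains Theorem 4 of [4]. That theorem assumes $\sigma_k\to0$ and $\|\phi\|_{B^k}/\sigma_k\to0$, where $B^k$ is the ball of radius $2\sigma_k$ about $x_1^k$. Since $P^k\subset B^k$, these assumptions imply (3). Nonsingularity is part of the standing condition (10) of [4].

The remaining hypothesis in [4] is that $\{x \mid f(x)\le f(x_1^0)\}$ is bounded, and we have not used it. When it holds, $\{x_1^k\}$ is bounded by (2). Limit points then exist, and Theorem 1 and the continuity of $\nabla f_s$ give $\nabla f_s(x_1^k)\to0$ along the whole sequence.

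The proof is unchanged if expansions are skipped at some or all iterations, and it does not depend on how ties are broken.

### 2.2. The Gradient at a Contraction

Although Theorem 1 does not need it, a bound on the gradient at a contraction is useful in deciding when to terminate. The standard argument for unsuccessful iterations, [11], gives a bound of the same form as [4, Lemma 3], with explicit constants and without simplex gradients.

**Lemma 2** *Let $f$ satisfy* (1)*, let $S$ be an ordered nonsingular simplex at which* `mds` *contracts, and let $\sigma=\sigma_+(S)$ and $V=V(S)$. Let $\mu_->0$ satisfy $\|V^Tw\|^2\ge\mu_-\sigma^2\|w\|^2$ for all $w$. If $\nabla f_s$ has Lipschitz constant $L$ on the closed ball of radius $\sigma$ about $x_1$, then*

$$\|\nabla f_s(x_1)\|\le\sqrt{\frac{N}{\mu_-}}\left(\frac{L\sigma}{2}+\frac{2\|\phi\|_{P(S)}}{\sigma}\right).$$

*Proof.* Let $g=\nabla f_s(x_1)$ and $b=L\sigma^2/2+2\|\phi\|_{P(S)}$. No point of the stencil is better than $x_1$, so for each $j$ and both signs

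$$0\le f(x_1\pm v_j)-f(x_1)\le\pm g^Tv_j+b.$$

Hence $|g^Tv_j|\le b$ for all $j$, and $\sqrt{\mu_-}\,\sigma\|g\|\le\|V^Tg\|\le\sqrt N\,b$. □

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] E. J. Anderson and M. C. Ferris, *A direct search algorithm for optimization with noisy function evaluations*, SIAM J. Optim., 11 (2001), pp. 837–857.

[3] C. Audet, *Convergence results for generalized pattern search algorithms are tight*, Optim. Eng., 5 (2004), pp. 101–122.

[4] D. M. Bortz and C. T. Kelley, *The simplex gradient and noisy optimization problems*, in Computational Methods for Optimal Design and Control, Birkhäuser, Boston, 1998, pp. 77–90.

[5] A. R. Conn, K. Scheinberg, and L. N. Vicente, *Introduction to Derivative-Free Optimization*, SIAM, Philadelphia, 2009.

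[6] J. E. Dennis and V. Torczon, *Direct search methods on parallel machines*, SIAM J. Optim., 1 (1991), pp. 448–474.

[7] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro, *Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms*, arXiv:2403.05322. First version titled *Revisiting theoretical guarantees of direct-search methods*, 2024.

[8] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[9] C. T. Kelley, *Detection and remediation of stagnation in the Nelder-Mead algorithm using a sufficient decrease condition*, SIAM J. Optim., 10 (1999), pp. 43–55.

[10] P. D. Khanh, B. S. Mordukhovich, and D. B. Tran, *Inexact reduced gradient methods in nonconvex optimization*, arXiv:2204.01806.

[11] T. G. Kolda, R. M. Lewis, and V. Torczon, *Optimization by direct search: New perspectives on some classical and modern methods*, SIAM Rev., 45 (2003), pp. 385–482.

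[12] V. Kungurtsev, F. Rinaldi, and D. Zeffiro, *Retraction based direct search methods for derivative free Riemannian optimization*, arXiv:2202.11052.

[13] V. Torczon, *On the convergence of the multidirectional search algorithm*, SIAM J. Optim., 1 (1991), pp. 123–145.

[14] V. Torczon, *On the convergence of pattern search algorithms*, SIAM J. Optim., 7 (1997), pp. 1–25.
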